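# On Second-Order Optimality by First-Order Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods are known to reach the weak second-order optimality condition, under constant rank assumptions, when their subproblems are solved to second order. We show how to obtain this condition from first derivatives and a random initial point, with no curvature test and no injected noise. The subproblems are solved by scaled gradient steps. For all but countably many initial steplengths and almost every initial point, if the iterates converge to a KKT point with the weak constant rank property, and the scaling eventually uses the correct active set, then the limit satisfies the second-order condition. Strict complementarity and bounded penalty parameters are not required. The multipliers may follow any rule, provided that they carry few digits compared with the accuracy or the length of the subproblem solves. Neither this proviso nor the scaling can be dropped. In particular, ordinary gradient steps can converge from an open set to a saddle of a $C^\infty$ problem with independent linear constraints.

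**Key words:** Nonlinear programming, Second-order conditions, Weak constant rank, Augmented Lagrangian methods, Saddle avoidance.

## 1 Introduction

Nonlinear programming algorithms are compared through the optimality conditions that their limits must satisfy. The usual second-order target is the Weak Reduced Semidefiniteness Property (WRSP): the Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to the active gradients.

Andreani, Martínez and Schuverdt [5] proved that a safeguarded Augmented Lagrangian method reaches WRSP at feasible limit points that satisfy the Mangasarian–Fromovitz condition (MFCQ) and the Weak Constant Rank condition (WCR). For this purpose they added a curvature test to the first-order method of [1]. A subproblem solver based on negative curvature was given in [2], and the assumptions on the constraints have since been weakened [3, 4]. All these results rely on a test of the second derivatives of each subproblem.

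In unconstrained optimization the test is unnecessary, since gradient descent avoids strict saddles from almost every initial point [12]. Similar results are known for manifolds [12], linear equality constraints [11, 13] and products of simplices [18]. They also hold for proximal methods at saddles that lie on an identifiable manifold [8], an assumption akin to strict complementarity. For sparse optimization, [22] dispenses with strict complementarity by randomizing some steps. On the negative side, projected gradients may converge with positive probability to points that violate the *strong* second-order condition [17].

These results leave open whether the curvature test of [5] is needed. Three difficulties appear.

1. Without strict complementarity, the iteration is not differentiable at its limit.
2. The penalty parameter may diverge, and the active gradients may be dependent.
3. The method is adaptive. Even if each sequence of multipliers and stopping times leads only a null set to a saddle, there are uncountably many such sequences.

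We prove that the test can be omitted if the gradient steps are scaled by a Gauss–Newton matrix, which involves only first derivatives. Theorem 4.1 applies to every $C^2$ problem. It concerns convergent runs whose scaling identifies the active set, and it limits the number of digits in the multipliers. For almost every initial point, and all but countably many initial steplengths, a KKT limit of such a run satisfies

$$\text{WRSP or not-WCR.}$$

Theorem 4.2 gives conditions under which convergence and identification are automatic for analytic problems. We also prove that the corresponding statement for unscaled gradient steps is false.

The scaling overcomes the first two difficulties. For the third, we regard the outer loop as a controller that tries to hold the iterates at an unstable equilibrium, and we count its possible decisions. This idea comes from the data-rate theorems of control theory [16, 21]. Invariant cones are a classical tool of stable manifold theory. Generic steplengths and nonincreasing backtracking were used for saddle avoidance by Muşat and Boumal [15].

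Section 2 contains the definitions. In Section 3 we estimate the measure of the set of points that stay near a saddle. In Section 4 we state the algorithm and prove the main results. Section 5 gives two counterexamples, and Section 6 concludes.

**Notation**

The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{0,t\}$.

The columns of $\nabla c_W(x)$ are the gradients $\nabla c_i(x)$, $i\in W$.

$J^\dagger$ is the pseudoinverse of $J$, and $|\Lambda|$ is the cardinality of $\Lambda$.

"Null" refers to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

## 2 Definitions

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$. Write $c=(h,g)$. For feasible $x$, let

$$A(x)=\{i\mid c_i(x)=0\},\qquad T(x)=\{d\mid \nabla c_{A(x)}(x)^Td=0\}.$$

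A feasible point $x$ is *critical* if

$$\nabla f(x)+\nabla c_{A(x)}(x)\lambda=0 \tag{2}$$

for some $\lambda$. It is a *KKT point* if the components of $\lambda$ that correspond to inequalities can be taken nonnegative. WRSP says that, for some KKT multiplier,

$$d^T\Big[\nabla^2f(x)+\sum_{i\in A(x)}\lambda_i\nabla^2c_i(x)\Big]d\ge0\quad\text{for all }d\in T(x). \tag{3}$$

We call a critical point a *saddle* if (3) fails for some solution $\lambda$ of (2).

WCR holds at $x$ if $\nabla c_{A(x)}(y)$ has constant rank for $y$ near $x$. MFCQ holds at $x$ if no nonzero $\lambda$ with nonnegative inequality components satisfies $\nabla c_{A(x)}(x)\lambda=0$.

Let $R:\mathbb R^{m+p}\to\mathbb R^{m+p}$ keep the first $m$ components and replace the others by their positive parts. We apply $R$ to subvectors in the same way. Fix a compact box $\Lambda\subset\mathbb R^m\times\mathbb R^p_+$. For $\mu\in\Lambda$ and $\rho>0$, the Augmented Lagrangian and its gradient are

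$$L_\rho(x,\mu)=f(x)+\frac\rho2\|R(c(x)+\mu/\rho)\|^2,$$

$$\nabla L_\rho(x,\mu)=\nabla f(x)+\nabla c(x)R(\mu+\rho c(x)).$$

The *data* of a step are $\omega=(\alpha,\rho,\theta,\mu,W)$, where $0<\alpha\le1$, $0<\rho\le\theta$, $\mu\in\Lambda$, and $W$ is a set of constraint indices. The scaled direction and the step are

$$D_\omega(x)=\big[I+\theta\nabla c_W(x)\nabla c_W(x)^T\big]^{-1}\nabla L_\rho(x,\mu),\qquad \Phi_\omega(x)=x-\alpha D_\omega(x). \tag{4}$$

The map $D_\omega$ is locally Lipschitz and does not depend on $\alpha$. Since the matrix in brackets dominates $I$,

$$\|D_\omega(x)\|^2\le \nabla L_\rho(x,\mu)^TD_\omega(x),\qquad \|D_\omega(x)\|\le\|\nabla L_\rho(x,\mu)\|. \tag{5}$$

For regular equality constraints and $\theta=\rho\to\infty$, this direction tends to the gradient projection field studied by Tanabe [20].

## 3 Instability under weak constant rank

In this section $\bar x$ is a feasible point that satisfies WCR. We write $A=A(\bar x)$, $J(x)=\nabla c_A(x)^T$ and

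$$Z_\theta=(I+\theta J^TJ)^{-1},\qquad Y_\theta=\theta Z_\theta J^T,\qquad Z=I-J^\dagger J.$$

Thus $Z(x)$ is the orthogonal projection onto the kernel of $J(x)$. We set $\bar J=J(\bar x)$ and $\bar Z=Z(\bar x)$.

**Lemma 3.1.** *On a closed ball around $\bar x$, we have $Y_\theta\to J^\dagger$ and $Z_\theta\to Z$ in the $C^1$ norm as $\theta\to\infty$. If $\lambda$ solves (2) at $\bar x$ and $H$ is the matrix in (3), then the derivative of $Z\nabla f$ at $\bar x$ is $\bar ZH$.*

*Proof.* By WCR, on a small closed ball the nonzero eigenvalues of $J^TJ$ lie in a fixed compact subinterval of $(0,\infty)$. Let $\Gamma$ be a circle in the open right half-plane that surrounds this interval. The ranges of $J^T$ and $J^TJ$ coincide, so

$$Y_\theta=\frac1{2\pi i}\oint_\Gamma\frac{(\zeta I-J^TJ)^{-1}}{\zeta+1/\theta}\,d\zeta\;J^T.$$

The right-hand side is $C^1$ in $(x,1/\theta)$ up to $1/\theta=0$, where it equals $J^\dagger$. Since $Z_\theta=I-Y_\theta J$, the first assertion follows.

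Moreover, $ZJ^T$ vanishes identically. Hence $Z\nabla f=Z(\nabla f+J^T\lambda)$, and the last factor vanishes at $\bar x$. Differentiation gives the second assertion. □

The next lemma will carry null sets back to the initial point. Arguments of this kind appear in [15].

**Lemma 3.2.** *Let $D:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. For all but countably many $\alpha>0$, the preimage of every null set under $x\mapsto x-\alpha D(x)$ is null.*

*Proof.* The derivative $D'$ exists almost everywhere. Let $E_\alpha$ be the set where it exists and $\det(I-\alpha D'(x))=0$. Each $x$ belongs to at most $n$ of these sets. Their measures in any fixed ball therefore have a finite sum, so only countably many of them are not null.

Suppose that $E_\alpha$ is null, and let $S$ be the preimage of a Borel null set. The area formula gives $\int_S|\det(I-\alpha D')|=0$. Hence $S$ is null. □

We now show that a saddle repels at a rate that is uniform in the multipliers and in the penalty parameter.

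**Theorem 3.1.** *Assume that $\bar x$ is a saddle that satisfies WCR, and let $\bar\alpha\in[0,1]$. There exist an open ball $U$ centered at $\bar x$ and constants $\delta,\kappa,C>0$ with the following property. Call $\omega$ admissible if*

* *$W=A$ and $\theta\ge1/\delta$;*
* *$\mu_i/\rho\le\delta$ for all $i\notin A$;*
* *$\alpha=\bar\alpha$ when $\bar\alpha>0$, and $\alpha\le\delta$ when $\bar\alpha=0$.*

*Let $\omega_0,\dots,\omega_N$ be admissible, let $t$ be the sum of the steplengths in $\omega_0,\dots,\omega_{N-1}$, and let $\varepsilon>0$. Put $z_{j+1}=\Phi_{\omega_j}(z_j)$. Then the set of points $z_0$ such that*

$$z_0,\dots,z_N\in U\quad\text{and}\quad\|D_{\omega_N}(z_N)\|\le\varepsilon \tag{6}$$

*has measure at most $C\varepsilon e^{-\kappa t}$.*

*Proof.* If $U$ and $\delta$ are small, the constraints outside $A$ do not contribute to $\nabla L_\rho$ on $U$. For admissible data, therefore,

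$$D_\omega=Z_\theta\nabla f+Y_\theta\,\frac\rho\theta R(c_A+\mu_A/\rho).$$

The vector multiplied by $Y_\theta$ has norm at most $\|c_A\|+\|\mu\|/\theta$, which is small on $U$. Its increment between two points $x,x'$ equals $M(c_A(x)-c_A(x'))$, where $M$ is diagonal with entries in $[0,1]$.

Let $\eta>0$. By Lemma 3.1, we may choose $U$ and $\delta$ so that, for all $x,x'\in U$ and $\Delta=x-x'$,

$$D_\omega(x)-D_\omega(x')=\bar ZH\Delta+\bar J^\dagger M\bar J\Delta+e,\qquad\|e\|\le\eta\|\Delta\|. \tag{7}$$

The matrix $M$ depends on $x$, $x'$ and $\omega$. We will fix $\eta$ below.

Let $E\subset T(\bar x)$ be spanned by the eigenvectors of $\bar ZH|_{T(\bar x)}$ whose eigenvalues $\ell$ satisfy $\ell<0$ or $\bar\alpha\ell>2$. Since $\bar x$ is a saddle, $E\ne\{0\}$. Let $E'$ be its orthogonal complement in $T(\bar x)$. There is $\beta>0$ such that, for small $\delta$ and admissible $\alpha$,

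$$|1-\alpha\ell|\ge1+\beta\alpha\ \text{ on }E,\qquad|1-\alpha\ell|\le1\ \text{ on }E'.$$

Denote by $u$ and $v$ the norms of the components of $\Delta$ in $E$ and $E'$. Put $K=1+\|H\bar J^\dagger\|$ and $y=K\|\bar J\Delta\|$. Define $u^+,v^+,y^+$ in the same way from $\Delta^+=\Phi_\omega(x)-\Phi_\omega(x')$.

The matrix $Q=\bar J\bar J^\dagger$ is an orthogonal projection. From (7),

$$\bar J\Delta^+=Q(I-\alpha M)\bar J\Delta-\alpha\bar Je,$$

$$\bar Z\Delta^+=(I-\alpha\bar ZH)\bar Z\Delta-\alpha\bar ZH\bar J^\dagger\bar J\Delta-\alpha\bar Ze.$$

Since $\|Q(I-\alpha M)\|\le1$, we obtain

$$
\begin{aligned}
u^+&\ge(1+\beta\alpha)u-\alpha y-\alpha\eta\|\Delta\|,\\
v^+&\le v+\alpha y+\alpha\eta\|\Delta\|,\\
y^+&\le y+\alpha\eta K\|\bar J\|\,\|\Delta\|.
\end{aligned}
$$

Consider the cone defined by $v\le u$ and $y\le\beta u/4$. On this cone $\|\Delta\|\le K'u$, where $K'$ does not depend on $\eta$. Choose $\eta$ so that

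$$\eta K'\le\beta/4,\qquad \eta K'K\|\bar J\|\le\beta^2/8.$$

For $\Delta$ in the cone, the three inequalities give

$$u^+\ge(1+\beta\alpha/2)u,\qquad v^+\le(1+\beta\alpha/2)u,\qquad y^+\le\frac\beta4(1+\beta\alpha/2)u. \tag{8}$$

Thus $\Delta^+$ is also in the cone. Moreover, $u^+\ge e^{\kappa\alpha}u$ with $\kappa=\log(1+\beta/2)$, because $\alpha\le1$.

Now suppose that $z_0$ and $z_0'$ satisfy (6) and $z_0-z_0'\in E$. By induction, $z_N-z_N'$ is in the cone and its component in $E$ has norm

$$u\ge e^{\kappa t}\|z_0-z_0'\|.$$

Apply (8) once more, with the data $\omega_N$. By (6), $\|\Delta^+-\Delta\|\le2\alpha\varepsilon$, so $u\le4\varepsilon/\beta$.

Consequently, the Borel set defined by (6) meets each line with direction in $E$ in a set of diameter at most $4\varepsilon e^{-\kappa t}/\beta$. Since $U$ is bounded, Fubini's theorem completes the proof. □

## 4 Application to an Augmented Lagrangian Method

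The following algorithm uses the outer iteration of [5], without the curvature test. It evaluates only functions and gradients.

**Algorithm 4.1**

Let $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$ and $\alpha_0\in(0,1]$. For $k\ge1$, fix $\varepsilon_k\in(0,1]$, $t_k\ge0$ and a nonempty finite set $\Lambda_k\subset\Lambda$. Assume that $\varepsilon_k\to0$. Given $x^0$, put $w^0=R(c(x^0))$, $\alpha\leftarrow\alpha_0$ and $k\leftarrow1$.

**Step 1.** Choose $\mu^k\in\Lambda_k$ and an index set $W_k$. Put $\theta_k=\rho_k+k$ and $L_k=L_{\rho_k}(\cdot,\mu^k)$.

**Step 2.** Starting from $x=x^{k-1}$, take steps as follows. Compute the direction $d$ in (4) with $\rho_k,\theta_k,\mu^k,W_k$. Halve $\alpha$, if necessary, until

$$L_k(x-\alpha d)\le L_k(x)-\frac\alpha4\nabla L_k(x)^Td, \tag{9}$$

and replace $x$ by $x-\alpha d$. Stop, and set $x^k=x$, as soon as

$$\|\nabla L_k(x)\|\le\varepsilon_k \tag{10}$$

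and the steplengths used in this iteration add up to at least $t_k$.

**Step 3.** Define $\widehat\mu^k=R(\mu^k+\rho_kc(x^k))$ and $w^k=(\widehat\mu^k-\mu^k)/\rho_k$. If

$$\|w^k\|_\infty\le\tau\|w^{k-1}\|_\infty, \tag{11}$$

choose $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$. Set $k\leftarrow k+1$ and go to Step 1.

**Remark.** We have $w_i^k=c_i(x^k)$ for equalities and $w_i^k=\max\{c_i(x^k),-\mu_i^k/\rho_k\}$ for inequalities. Thus (11) is the test used in [1, 5]. The steplength is never increased. By the usual descent argument, Step 2 terminates if its iterates remain bounded. A *run* is an execution in which Step 2 always terminates. The choices in Steps 1 and 3 may depend on the whole past in any way.

We impose the following relation among the parameters:

$$\limsup_{k\to\infty}\ \frac{\log(1/\varepsilon_k)+\sum_{j=1}^kt_j}{k^2+\sum_{j=1}^k\log|\Lambda_j|}=\infty. \tag{12}$$

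For example, let $\mu^{k+1}$ be the usual estimate $\widehat\mu^k$, projected onto $\Lambda$ and rounded to $O(k)$ digits. Then (12) holds with $t_k=0$ and $\varepsilon_k=k^{-k^2}$. It also holds with $t_k=k\log k$ and arbitrary tolerances.

**Theorem 4.1.** *Assume (12). For all but countably many $\alpha_0\in(0,1]$, there exists a null set $\mathcal N\subset\mathbb R^n$ with the following property.*

*Consider any run with $x^0\notin\mathcal N$. Suppose that its iterates, including those of Step 2, converge to a feasible point $x^*$ that satisfies WCR, and that $W_k=A(x^*)$ for all large $k$. Then $x^*$ is critical and (3) holds for every solution of (2).*

*In particular, if $x^*$ is a KKT point, then WRSP holds with every KKT multiplier. The point $x^*$ is KKT whenever it satisfies MFCQ.*

*Proof.* Consider a run that converges as described, from any initial point, and put $A=A(x^*)$.

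*First-order conditions.* We have $w^k\to0$. This follows from (11) if $\{\rho_k\}$ is bounded, and from the feasibility of $x^*$ otherwise. For $i\notin A$ we deduce that $\mu_i^k/\rho_k\to0$, and hence that $\widehat\mu_i^k=0$ for large $k$.

Define $Z$ as in Section 3, at $x^*$. For large $k$,

$$Z(x^k)\nabla f(x^k)=Z(x^k)\nabla L_k(x^k).$$

By (10) and the continuity of $Z$, the point $x^*$ is critical.

Under MFCQ the sequence $\{\widehat\mu^k\}$ is bounded. Otherwise, dividing (10) by $\|\widehat\mu^k\|$ and taking limits along a subsequence would contradict MFCQ. Any limit point of this sequence is a KKT multiplier.

*Steplengths.* The iterates lie in a ball. On the concentric ball with radius larger by one, both the norm and the Lipschitz constant of $\nabla L_k$ are at most $C\rho_k$. By (5), condition (9) holds whenever $\alpha\le1/(C\rho_k)$.

Since $\rho_k\le\rho_1\gamma^{k-1}$, there is an integer $a\ge1$ such that, for every $k$, all steplengths used up to iteration $k$ have the form $\alpha_02^{-i}$ with $i\le ak$. The current steplength is either eventually equal to some $\bar\alpha=\alpha_02^{-i}$, or tends to $\bar\alpha=0$.

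*Localization.* Fix an index set $A$ and one of these countably many values $\bar\alpha$. The balls given by Theorem 3.1 cover the set of saddles that satisfy WCR and have active set $A$. Select a countable subcover.

If $x^*$ is a saddle, it belongs to one of the selected balls $U$. There is then $k_0$ such that all iterates from $x^{k_0}$ on lie in $U$, and all subsequent data are admissible for $U$. We will show that $x^{k_0}$ belongs to a null set determined by $U$, its admissibility conditions, $a$ and $k_0$.

*Counting.* For $k>k_0$, the *record* of iterations $k_0+1,\dots,k$ consists of

* the triples $(\rho_j,\mu^j,W_j)$, and
* the numbers $N_{ji}$ of steps of length $\alpha_02^{-i}$ taken in iteration $j$.

There are at most $2^{(m+p+1)k}\prod_{j\le k}|\Lambda_j|$ choices for the triples.

Both $j$ and $i$ are nondecreasing along a run. Hence the pairs with $N_{ji}>0$ lie on a maximal chain of the grid $\{1,\dots,k\}\times\{0,\dots,ak\}$. There are at most $2^{(a+1)k}$ such chains, and each has $(a+1)k$ elements.

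Let $t=\sum N_{ji}\alpha_02^{-i}$ be the total steplength of a record. For $i\le ak$,

$$\sum_{N=0}^\infty\exp(-\kappa N\alpha_02^{-i}/2)\le1+\frac{2^{ak+1}}{\kappa\alpha_0}.$$

Multiplying these bounds along a chain, we get

$$\sum_{\text{records}}e^{-\kappa t/2}\le e^{Ck^2}\prod_{j\le k}|\Lambda_j|. \tag{13}$$

Each record determines a list of step maps, together with the direction map of iteration $k$. Let $S_k$ be the union of the sets (6), with $\varepsilon=\varepsilon_k$, over all admissible records that satisfy $t\ge\sum_{j=k_0+1}^kt_j$. By (5) and the stopping rule, $x^{k_0}\in S_k$ for every $k>k_0$. By Theorem 3.1 and (13),

$$\operatorname{meas}S_k\le C\exp\Big(-\log\frac1{\varepsilon_k}-\frac\kappa2\sum_{j=k_0+1}^kt_j+Ck^2+\sum_{j=1}^k\log|\Lambda_j|\Big).$$

By (12), the right-hand side tends to zero along a subsequence. Therefore $\bigcap_{k>k_0}S_k$ is null.

*Return to the initial point.* Let $S$ be the union of these countably many null sets. The algorithm can use only countably many direction maps $D_\omega$, and this family does not depend on $\alpha_0$. By Lemma 3.2, for all but countably many $\alpha_0$, preimages of null sets under all the maps $x\mapsto x-\alpha_02^{-i}D_\omega(x)$ are null.

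Define $\mathcal N$ as the union of the preimages of $S$ under all finite compositions of these maps, including the identity. This set is null, and it contains $x^0$ whenever $x^*$ is a saddle. □

The assumption on $W_k$ is trivially met for equality constrained problems, by including all the constraints. For general problems we use the logarithmic identification rule of Facchinei, Fischer and Kanzow [10]. Put $r_k=\varepsilon_k+\|w^k\|$ and

$$W_{k+1}=\{1,\dots,m\}\cup\Big\{i>m\ \Big|\ c_i(x^k)\ge-\frac1{\log(2+1/r_k)}\Big\}. \tag{14}$$

With this rule, convergence and identification can be deduced from assumptions on the limit points.

**Theorem 4.2.** *Let $f$ and $c$ be analytic, and consider a run that uses (14) and has $\rho_k\to\infty$. Assume that $\{x^k\}$ is bounded and that all its limit points are feasible and satisfy MFCQ. Suppose that one limit point $x^*$ satisfies WCR and is isolated among the critical points.*

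*Then all the iterates converge to $x^*$, and $W_k=A(x^*)$ for large $k$. Hence, if (12) holds and $\alpha_0,x^0$ avoid the exceptional sets of Theorem 4.1, then $x^*$ satisfies KKT and WRSP.*

Note that Step 3 always allows one to enforce $\rho_k\to\infty$.

*Proof.* By MFCQ, $\{\widehat\mu^k\}$ is bounded, so $\|w^k\|\le C/\rho_k$. In a group of iterations with the same penalty parameter $\rho$, test (11) holds in all but possibly the last. The sum of $\|w^k\|$ over the group is therefore at most $C/\rho$. Thus $\sum_k\|w^k\|<\infty$.

Put $\widetilde L_k=L_k-\|\mu^k\|^2/(2\rho_k)$. Then

$$\widetilde L_k(x)=f(x)+\min\Big\{(\mu^k)^Tw+\frac{\rho_k}2\|w\|^2\ \Big|\ c(x)-w\in\{0\}^m\times\mathbb R^p_-\Big\}.$$

At $x^k$ the minimum is attained at $w^k$. Using $w^k$ as a candidate for $\widetilde L_{k+1}$, we obtain

$$\widetilde L_{k+1}(x^k)\le\widetilde L_k(x^k)+C\|w^k\|.$$

Since $\widetilde L_k(x^k)$ is bounded below, the nonnegative decreases

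$$\Delta_k=L_k(x^{k-1})-L_k(x^k)$$

are summable. In particular, $\Delta_k\to0$.

Let $A=A(x^*)$. Choose a closed ball $U$ around $x^*$ that contains no other critical point. Take it so small that, on $U$, the constraints outside $A$ are negative, and the gradients indexed by $A$ have constant rank and remain positively linearly independent.

*Identification.* Consider the KKT residual

$$\varphi(x,\lambda)=\|\nabla f(x)+\nabla c(x)\lambda\|+\|h(x)\|+\sum_{i>m}|\min\{-c_i(x),\lambda_i\}|.$$

For $x\in U$, it vanishes only if $x=x^*$. The Łojasiewicz inequality [7, Theorem 6.4] states that if $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\nu$ for some $\nu>0$.

We apply it with $\psi=\|x-x^*\|$. Since $\varphi(x^k,\widehat\mu^k)\le Cr_k$, we get

$$\|x^k-x^*\|\le Cr_k^\nu\quad\text{whenever }x^k\in U. \tag{15}$$

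Consequently, $W_{k+1}=A$ whenever $k$ is large and $x^k\in U$.

*Convergence.* Denote by $B_r$ the open ball of radius $r$ around $x^*$. For each $\eta>0$, the norm of $\nabla L_k$ is bounded away from zero on $U\setminus B_\eta$, uniformly for large $k$. Otherwise, positive linear independence and $\rho_k\to\infty$ would produce a KKT point in that set.

Consider a step $s$ taken at $x\in U$, with $k$ large and $W_k=A$. Put $q=\nabla L_k(x)$. Use the subscripts $T$ and $N$ for the components in the kernel of $J(x)$ and in its orthogonal complement. Then

$$q_T=Z(x)\nabla f(x),\qquad s_T=-\alpha q_T,\qquad\|s_N\|\le\alpha\|q_N\|.$$

By WCR, the restriction of $Z_\theta$ to the orthogonal complement has a uniformly bounded condition number. Thus, by (5) and (9), the decrease in this step is at least a fixed positive multiple of

$$\|q_T\|\|s_T\|+\|q_N\|\|s_N\|+\|s\|^2.$$

The product $\|q_T\|\|s_N\|$ is bounded by the second term if $\|q_T\|\le\|q_N\|$, and by the first otherwise. Summing over such steps in iteration $k$ gives

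$$\sum\big(\|q_T\|\|s_T\|+\|q\|\|s_N\|+\|s\|^2\big)\le C\Delta_k. \tag{16}$$

Fix $r$ smaller than the radius of $U$. Since $x^*$ is the only critical point in $U$, there is $b>0$ such that

$$\|c_A(x)\|+\|Z(x)\nabla f(x)\|\ge3b\quad\text{for }r/2\le\|x-x^*\|\le r.$$

Choose $\eta<r/2$ such that $\|c_A\|\le b$ on $B_\eta$.

Suppose that, for infinitely many $k$, we have $x^{k-1}\in U$ and iteration $k$ leaves $B_r$. By (15), such an iteration starts in $B_\eta$ when $k$ is large. Follow it from its last visit to $B_\eta$ before the first exit from $B_r$, up to that exit. By (16), $\sum(\|s_N\|+\|s\|^2)\to0$ on this portion. Since

$$\|c_A(x+s)-c_A(x)\|\le C(\|s_N\|+\|s\|^2),$$

we have $\|c_A\|\le2b$ there for large $k$. Hence $\|q_T\|\ge b$ for the steps of this portion that start outside $B_{r/2}$. By (16), their total length tends to zero, as does the length of the largest single step. They cannot cross the annulus, which is a contradiction.

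Thus, for large $k$, an iteration that starts in $U$ stays in $B_r$. Since $x^*$ is a limit point and $r$ is arbitrary, all the iterates converge to $x^*$. □

A genericity argument in the style of Spingarn and Rockafellar [19] now gives local optimality.

**Corollary 4.1.** *Let $f$ and $c$ be analytic, and assume (12). For almost every $v\in\mathbb R^n$, the following holds for the objective $f(x)-v^Tx$, for all but countably many $\alpha_0$ and almost every $x^0$.*

*If a run uses (14), has $\rho_k\to\infty$, and $\{x^k\}$ is bounded with feasible limit points that satisfy MFCQ and WCR, then it converges to a strict local minimizer.*

*Proof.* For an index set $B$, let $M_B$ be the manifold where $c_B=0$ and the gradients indexed by $B$ are independent. Define

$$\Psi_B:M_B\times\mathbb R^B\to\mathbb R^n,\qquad\Psi_B(x,\lambda)=\nabla f(x)+\nabla c_B(x)\lambda.$$

Its domain has dimension $n$. Let $N_B\subset M_B$ consist of the points where some constraint vanishes without vanishing on a neighborhood in $M_B$. By analyticity, $N_B$ is null in $M_B$. Using Sard's theorem, we see that almost every $v$ is a regular value of all the maps $\Psi_B$ and lies outside all the sets $\Psi_B(N_B\times\mathbb R^B)$.

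For such $v$, the critical points form a countable semianalytic set, so they are isolated. Theorem 4.2 gives convergence to a KKT point $x^*$, and Theorem 4.1 gives (3) for every multiplier.

By Carathéodory's theorem, there is a KKT multiplier whose support $B$ indexes independent gradients. Since $x^*\notin N_B$, the tangent space of $M_B$ at $x^*$ is $T(x^*)$. It contains the critical cone, because the multiplier is nonzero on $B$. Since $v$ is a regular value, the form in (3) is nonsingular on this space, and hence positive definite. The second-order sufficient condition [6] gives the result. □

## 5 Counterexamples and Conjecture

We first show that the scaling cannot be omitted. Periodic switching between unstable linear systems can produce a stable system [14]. In the next example, constraints with zero multipliers perform the switching.

**Counterexample 5.1.** *Theorem 4.1 is false for the direction $d=\nabla L_k(x)$, even for a $C^\infty$ objective, independent linear constraints and all sufficiently small $\alpha_0$.*

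The variables are $s\in\mathbb R$ and $z=(u,y)\in\mathbb R\times\mathbb R^2$. Let $a_1,a_2$ be unit vectors orthogonal to $(1,\sqrt3)$ and $(1,-\sqrt3)$, respectively. The constraints are

$$s=0,\qquad a_1^Ty\le0,\qquad a_2^Ty\le0.$$

Put $b=(1,0)^T$ and $P_i=I-a_ia_i^T$. Then $b^TP_2P_1b=-1/8$. For parameters to be chosen, define

$$q(z)=-\frac\eta2u^2-\beta u\,b^Ty-\frac12\|y\|^2,\qquad F(z)=q(z)+\frac\rho2\sum_{i=1}^2(a_i^Ty)_+^2.$$

*A stable switching pattern.* If $I(t)$ is the set of violated inequalities, the linearization of $\dot z=-\nabla F(z)$ is

$$\dot u=\eta u+\beta b^Ty,\qquad\dot y=\beta ub+y-\rho\sum_{i\in I(t)}a_ia_i^Ty. \tag{17}$$

Let $I(t)$ run periodically through $\emptyset,\{1\},\{2\},\emptyset,\{1,2\}$, with durations $4,\rho^{-1/2},\rho^{-1/2},4,\rho^{-1/2}$. Call the period $\Theta$.

Consider the second equation of (17) with $\beta u$ replaced by $1$. As $\rho\to\infty$, the maps of the three short phases tend to $P_1$, $P_2$ and $0$. For large $\rho$, the period map is thus a contraction, and there is a unique periodic solution $y_*$. In the two long phases $\dot y=y+b$, and direct integration gives

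$$\lim_{\rho\to\infty}\int_0^\Theta b^Ty_*\,dt=2(e^4-5)-\frac18(e^4-1)^2<0.$$

Fix $\rho$ so large that the period map contracts and the integral is negative.

For $\eta=\beta=0$, the period matrix of (17) has the simple eigenvalue $1$ and two eigenvalues inside the unit disc. Keep $\eta=0$ and take $\beta>0$ small. Normalize the solution associated with the eigenvalue near $1$ by $u(0)=1$. Over one period, $u=1+O(\beta^2)$ and $y/\beta\to y_*$ as $\beta\to0$. That eigenvalue is therefore

$$u(\Theta)=1+\beta^2\int_0^\Theta b^Ty_*\,dt+o(\beta^2)<1.$$

Fix such a $\beta$. Then choose $\eta,\sigma>0$ so small that the period matrix has spectral radius less than $e^{-\sigma\Theta}$.

*Realization of the pattern.* Choose a smooth $\Theta$-periodic curve $\psi=(\psi_u,\psi_y)$ such that, except at the switching times, $a_i^T\psi_y(t)$ is positive for $i\in I(t)$ and negative otherwise. This is possible because $a_1,a_2$ are independent. Put $\phi_0=\sigma\psi-\nabla F(\psi)-\dot\psi$. Then $\psi$ solves the Lipschitz equation

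$$\dot\zeta=\sigma\zeta-\nabla F(\zeta)-\phi_0(t). \tag{18}$$

The curve meets the kinks of $\nabla F$ only finitely many times in each period. Hence the period map of (18) is differentiable at $\psi(0)$, and its derivative is $e^{\sigma\Theta}$ times the period matrix of (17). It follows that, in a suitable norm, this map sends a closed ball $\mathcal B$ around $\psi(0)$ into its interior. The same holds if $\phi_0$ is replaced by a sufficiently close $C^\infty$ periodic function $\phi$.

With $t=s^{-2}$, define

$$f(s,z)=\frac{s^4}8-\frac\rho2s^2+q(z)+e^{-\sigma t}\phi(t)^Tz,$$

where the last term is zero at $s=0$. This function is $C^\infty$. The origin is a KKT point whose only multiplier is zero. The subspace $T(0)$ is the $u$-axis, where the curvature is $-\eta$. Thus WRSP fails.

*The iterates.* Take $\rho_1=\rho$, $\Lambda_k=\{0\}$ and $t_k=0$. Then

$$L_\rho=\frac{s^4}8+F(z)+e^{-\sigma t}\phi(t)^Tz.$$

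Write $z=e^{-\sigma t}\zeta$. Since $\nabla F$ is positively homogeneous, a gradient step at $s>0$ gives

$$t^+=t+\alpha(1+o(1)),\qquad\zeta^+=e^{\sigma(t^+-t)}\big[\zeta-\alpha(\nabla F(\zeta)+\phi(t))\big].$$

Here $o(1)\to0$ as $t\to\infty$, uniformly for bounded $\zeta$ and $\alpha\le1$. This is Euler's method for (18), with $\phi$ in place of $\phi_0$, up to an error $\alpha(O(\alpha)+o(1))$ per step.

Let $\alpha$ be small. Start with $\zeta$ in the interior of $\mathcal B$ and $t\in(j\Theta,j\Theta+2\alpha)$, where $j$ is large. By the convergence of Euler's method, $\zeta$ is again in $\mathcal B$ when $t$ first passes $(j+1)\Theta$. By induction, $\zeta$ stays bounded and $t\to\infty$. The iterates from this open set therefore converge to the origin. Condition (9) holds throughout, since $\nabla L_\rho$ is locally Lipschitz and $\alpha$ is small.

Finally, along these iterates $\|\nabla L_\rho\|=(1+o(1))s^3/2$, and $\|w^k\|_\infty$ is the current value of $s$. Take $\varepsilon_1$ small and $\varepsilon_k\le(\tau/2)^3\varepsilon_{k-1}$. Then (11) always holds, so the penalty parameter may be kept equal to $\rho$, as in [5]. These tolerances can also be chosen to satisfy (12).

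**Counterexample 5.2.** *The value $\infty$ in (12) cannot be replaced by any finite lower bound.*

Take $x=(u,y)$, $\Lambda=[-1,1]$ and

$$f(u,y)=-\frac\eta2u^2+uy,\qquad h(u,y)=y,$$

where $\eta>0$ is small. The origin is a saddle. Fix any $\alpha_0\in(0,1]$, take $W_k=\{1\}$, and increase the penalty parameter at every iteration.

The multiplier $\mu=-(1+\rho_k\eta)\bar u$ places the stationary point of $L_k$ at $\bar x=\bar u(1,\eta)$. A step multiplies $x-\bar x$ by $I+\alpha G_k$, where

$$G_k=\begin{pmatrix}\eta&-1\\-\frac1{1+\theta_k}&-\frac{\rho_k}{1+\theta_k}\end{pmatrix}.$$

If $\rho_1$ is large, the eigenvalues of $G_k$ are close to $\eta$ and $-1$, uniformly in $k$. Its eigenvectors $e_+,e_-$ are close to $(1,0)$ and $(1,1+\eta)$. In particular, (9) always accepts $\alpha_0$.

Use the subscripts $\pm$ for coordinates in this basis, and put $\xi=(1,\eta)$. Then $\xi_+\ge1/2$ and $|\xi_-|\le2\eta$.

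Let $t_k=T_0+k^2$ with $T_0$ large. After $\lceil t_k/\alpha_0\rceil$ steps, the coordinates $x_\pm$ become

$$\bar u\xi_\pm+E_\pm(x_\pm-\bar u\xi_\pm),\qquad2\le E_+\le e^{2\eta(t_k+1)},\quad|E_-|\le\eta.$$

The choice $\bar u=E_+x_+/((E_+-1)\xi_+)$ annihilates the first coordinate and gives a point of norm at most $C_0\eta\|x\|$. An error $\delta$ in $\mu$ changes that point by at most $C_0E_+\delta$. Here $C_0$ is an absolute constant.

Take $\eta$ so small that $2C_0\eta\gamma\le1/2$, and put $d_k=d_0(2C_0\eta)^k$. Let $\Lambda_k$ be a grid of mesh $d_k/(2C_0E_+)$, and round the multiplier to this grid. Then $\|x^{k-1}\|\le d_{k-1}$ implies that the new point has norm at most $d_k$. The intermediate iterates have norm $O(d_{k-1})$.

The multiplier and the final gradient are $O(\rho_kd_{k-1})$, so their norms are below $2^{-k}$ if $d_0$ is small. With $\varepsilon_k=2^{-k}$, this is therefore a valid run. It converges to the saddle from every point with $\|x^0\|<d_0$.

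Since $\log|\Lambda_k|\le2\eta t_k+O(k)$, the quotient in (12) has lower limit at least $1/(2\eta)$, which is arbitrarily large.

Counterexample 5.1 uses a flat oscillating term. This suggests the following statement, which we have not proved.

**Conjecture.** *If $f$ and $c$ are analytic and $\Lambda_k=\{0\}$, then Theorem 4.1 holds for unscaled gradient steps at limits that satisfy MFCQ and WCR.*

## 6 Final Remarks

At a local minimizer, WCR makes every KKT multiplier satisfy the weak second-order condition [9]. We have shown that WCR also has a dynamical consequence. Under scaled gradient steps, a saddle repels at a rate that does not deteriorate as the penalty parameter grows or as constraints switch on and off. The outer loop can offset this instability only by supplying enough digits, and condition (12) rules that out.

The result has three limitations. Theorem 4.1 concerns limits of convergent runs that identify the active set, whereas the theorem of [5] concerns arbitrary limit points; Theorem 4.2 closes this gap only for isolated critical points of analytic problems. The unrounded multiplier update is not covered. Finally, we give no bound on the time needed to leave a saddle, so negative curvature directions may still improve efficiency.

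The counting argument uses little about the outer loop beyond the number of its possible decisions. It would be interesting to apply it to interior-point, filter and restoration methods.
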